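# Stable cost allocation in pooled loss systems with arbitrary arrivals and exponential service

Claude

*Autonomous unpublished manuscript*

## Abstract

Service providers who merge their loss systems must divide the costs of the common servers and of the customers they lose. A stable division is known to exist for independent stationary Poisson streams with a common penalty per lost customer. We show that the Poisson assumption can be dropped when service times are exponential, with a common mean, and independent of the arrivals. The streams may have any joint law over a finite horizon, or any jointly stationary law in the long run, as long as expected penalties are finite. Penalties may differ between customers, provided that a customer can displace one with a lower penalty. If each coalition optimizes its number of servers and the average cost per server is non-increasing, then the game is totally balanced. We give an explicit core allocation, which charges customers for being present when the system is full. When the streams arise by randomly splitting one common stream, the allocation is proportional and extends to a population monotonic allocation scheme. The proofs rest on a coupling of two loss systems. Examples show that the core can be empty if exponential service, displacement, or the condition on server costs is dropped.

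**Keywords:** cooperative games; core; loss systems; resource pooling; peak-load pricing.

## 1 Introduction

Hospitals share beds, rental firms share vehicles, and research groups share computing clusters. Their demands seldom resemble independent Poisson streams with constant rates. One participant is busy in the morning and another at night, requests come in groups, and a single event may hit several participants at once. Some requests also matter more than others. These features affect how much pooling saves and who is responsible for the saving. We ask whether the costs of the pool can still be divided so that no group of participants prefers a pool of its own.

Our starting point is Karsten, Slikker and van Houtum (2011). In their resource pooling games, players have independent stationary Poisson streams, all lost customers carry the same penalty, and each coalition chooses its number of servers under a concave resource cost. Their main result is that dividing costs in proportion to arrival rates gives a core allocation, and indeed a population monotonic allocation scheme. Their proof uses an extension of the Erlang loss function to non-integral numbers of servers. For general arrivals there is no such formula, and the proportional allocation can be unstable (Example 3.1).

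Related work falls into two groups. The first studies the core for Poisson arrivals. Özen et al. (2011) and Karsten et al. (2014) obtain further core results for Erlang loss systems. Anily and Haviv (2010), Karsten et al. (2015), and Liu and Yu (2022) treat systems in which customers wait. With unequal penalties, serving all customers alike can lead to an empty core (Karsten et al., 2009). Schlicher et al. (2020) and Schlicher et al. (2018) prove that optimal rationing gives a nonempty core, for fixed and optimized stock levels respectively. Their model has Poisson demand and a single repair server whose rate is the sum of the players' rates, whereas ours has parallel servers.

The second group allows general demand. For arbitrary arrivals and a common service time distribution, Smith and Whitt (1981) show that merging loss systems is beneficial, and Wolff and Wang (2002) show that losses are convex in the number of servers. These two properties do not imply a nonempty core, as Example 6.1 shows. Newsvendor games have a nonempty core under any joint demand distribution (Müller et al., 2002), also with concave ordering costs (Chen and Zhang, 2009), but there a unit of capacity is used only once. We know of no earlier core theorem for loss systems with random service times and arbitrary arrival streams.

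We make three contributions. The two positive results assume exponential service times with a common mean, independent of the arrivals, and a non-increasing average cost per server.

First, we construct a core allocation for arbitrary arrival streams over a finite horizon, and for jointly stationary streams in the long run (Theorem 4.5). With a common penalty, the pool is an ordinary loss system. With unequal penalties, a customer may displace one with a lower penalty.

Second, we show that the proportional scheme is population monotonic whenever the players' streams are obtained by randomly splitting a common stream (Theorem 5.1). The core and monotonicity theorems of Karsten et al. (2011) are special cases.

Third, we give examples with an empty core when any one of three assumptions is removed: exponential service, displacement, and the condition on resource costs.

Charging capacity costs to peak users is an old idea (Steiner, 1957), as is deriving core allocations from shadow prices (Owen, 1975). The new step is a coupling that identifies suitable charges in a loss system (Lemma 4.2).

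Section 2 collects preliminaries and Section 3 defines the game and the allocation rule. Section 4 proves stability and Section 5 treats population monotonicity. Section 6 examines the assumptions, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Preliminaries on cooperative games

A *game* $(N,c)$ consists of a finite player set $N$ and a cost $c(M)$ for each coalition $M\subseteq N$, with $c(\emptyset)=0$. For $x\in\mathbb R^N$ we write $x_M=\sum_{i\in M}x_i$. The *core* consists of the vectors $x$ with $x_N=c(N)$ and $x_M\le c(M)$ for all $M$. Its elements are called *stable* allocations. A game is *totally balanced* if its restriction to every nonempty coalition has a nonempty core.

A *population monotonic allocation scheme* (PMAS; Sprumont, 1990) divides the cost of each nonempty coalition $M$ into shares $y_{i,M}$, $i\in M$, such that $y_{i,M}\ge y_{i,R}$ whenever $i\in M\subseteq R$.

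### 2.2 Preliminaries on loss systems

Let $C=\{1,\dots,n\}$ be a set of customers with fixed arrival times $u_1\le\dots\le u_n$. Simultaneous arrivals are handled in this order, and *epoch* $k$ is the arrival of customer $k$. Service times are independent and exponential with mean $\tau$. Equivalently, each customer in service just after epoch $k$ stays until the next epoch with probability $q_k=e^{-(u_{k+1}-u_k)/\tau}$, independently of the other customers and of the past. We set $q_n=0$.

For $A\subseteq C$ and $s\in\mathbb N_0$, the *plain system* $(s,A)$ has $s$ servers, starts empty, and receives the customers in $A$. It admits a customer if a server is idle and loses that customer otherwise. Let $\ell(s,A)$ be its expected number of losses.

**Definition 2.1.** Let $t\ge1$. A *peak* of the plain system $(t,C)$ is an epoch just after which all $t$ servers are busy. A customer is *exposed* if it is lost or is in service just after some peak. The probability that customer $j$ is exposed is denoted by $e_j(t,C)$. ♦

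For Poisson arrivals with offered load $a$, the long-run fraction of customers lost is the Erlang loss function $B(s,a)=(a^s/s!)/\sum_{y=0}^s a^y/y!$.

## 3 Model

### 3.1 General pooling situations

A *general pooling situation* is a tuple $\varphi=(N,\Phi,\tau,H)$, where

- $N$ is a nonempty finite set of players;
- $\Phi$, the *stream*, is a random list of customers in order of arrival, in which customer $k$ has an arrival time $u_k$, a penalty $p_k>0$, and an owner in $N$;
- $\tau>0$ is the mean of the service times, which are exponential, mutually independent, and independent of $\Phi$;
- $H:\mathbb N_0\to\mathbb R_+$ is the resource cost function, which is non-decreasing and unbounded, with $H(s)/s$ non-increasing for $s\ge1$.

Each player is assumed to own a customer with positive probability. Every nonnegative, concave, increasing, unbounded $H$ is allowed. We consider two cost criteria.

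*Finite horizon.* The stream is almost surely finite and its total penalty has finite mean. Its law is otherwise arbitrary. Penalty costs are expected totals, and $H(s)$ is the cost of $s$ servers for the horizon.

*Long run.* The stream is locally finite, its law is invariant under time shifts, and the penalties arriving per unit time have finite mean. Each expected total is computed for the customers arriving in $[0,T)$ and divided by $T$, and we let $T\to\infty$. Lemma 4.4 shows that these limits exist. Here $H(s)$ is a cost per unit time.

### 3.2 The game and the peak rule

A coalition with $s$ servers starts empty and operates the *priority system*. An arriving customer takes an idle server if there is one. Otherwise, it displaces a customer with the lowest penalty in service if that penalty is strictly below its own, and is turned away if not. Among tied customers, the latest arrival is displaced. Displaced customers and customers turned away are lost, and their penalties are paid in full.

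With a common penalty nobody is displaced, so this is the plain system. In general, no other way of admitting and displacing customers does better (Lemma 4.3).

Let $L_M(s)$ be the expected penalty cost of coalition $M$ with $s$ servers. The associated game is given by $c^\varphi(\emptyset)=0$ and, for $M\neq\emptyset$,

$$c^\varphi(M)=\min_{s\in\mathbb N_0}K_M(s),\qquad K_M(s)=H(s)+L_M(s). \tag{1}$$

The minimum exists because $H(s)\to\infty$.

To define our allocation, run the priority system of the grand coalition with $t\ge1$ servers. The *price* just after an epoch is the lowest penalty in service if all servers are busy, and zero otherwise. The *stay* of customer $j$ consists of epoch $j$ and all later epochs just after which $j$ is in service. Customer $j$ is charged

$$\min\{p_j,\ \text{highest price during the stay of } j\}. \tag{2}$$

Let $P_i(t)$ be the expected total charge of the customers of player $i$, and let $P_M(t)=\sum_{i\in M}P_i(t)$. With one server, every customer is charged its full penalty, so $P_M(1)=L_M(0)$. To account for a possible fixed cost, we put

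$$P_i(0)=P_i(1)\bigl(1+H(0)/P_N(1)\bigr).$$

**Definition 3.1.** Let $t^*$ be the smallest $t\in\mathbb N_0$ with $P_N(t+1)\le c^\varphi(N)$. The *peak rule* assigns to player $i$ the amount

$$\mathcal P_i(\varphi)=\theta P_i(t^*)+(1-\theta)P_i(t^*+1), \tag{3}$$

where $\theta\in[0,1]$ is chosen so that the amounts add up to $c^\varphi(N)$. ♦

Section 4 shows that this rule is well defined. Evaluating it requires no calculations for proper subcoalitions.

**Example 3.1.** Three players own one customer each, with penalty 2, and $H(s)=s$. The customers of players 1 and 2 arrive at time 0. The third arrives at time $\tau\ln10$, when each customer admitted earlier is still present with probability $0.1$. Table 1 gives the game.

| Coalition | Optimal number of servers | Cost |
|---|---|---|
| $\{1\},\{2\},\{3\}$ | 1 | 1 |
| $\{1,2\}$ | 2 | 2 |
| $\{1,3\},\{2,3\}$ | 1 | 1.2 |
| $N$ | 2 | 2.02 |

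*Table 1: The game of Example 3.1.*

The proportional allocation charges coalition $\{1,3\}$ about $1.35$, so it is unstable. For the peak rule, $P(2)=(2,2,0.38)$ and $P(3)=(0.02,0.02,0.02)$. Hence $t^*=2$, $\theta=49/108$, and $\mathcal P(\varphi)\approx(0.918,0.918,0.183)$, which is stable. ♦

## 4 Analysis of allocation stability

### 4.1 Proof approach

Let $\gamma_t=L_N(t-1)-L_N(t)$ be the penalty cost that the $t$-th server saves the grand coalition. We first reduce stability to three properties of the charges.

**Lemma 4.1.** *Suppose that the following hold for every $t\ge1$:*

- (P1) *$\gamma_t\ge0$ and $P_N(t)=L_N(t)+t\gamma_t$;*
- (P2) *$P_M(t)\le L_M(s)+s\gamma_t$ for all $M\subseteq N$ and $s\in\{0,\dots,t\}$;*
- (P3) *$P_i(t+1)\le P_i(t)$ for all $i\in N$.*

*Then $\mathcal P(\varphi)$ is well defined and lies in the core of $(N,c^\varphi)$.*

*Proof.* Let $S$ be an optimal number of servers for $N$. If $S=0$, then $P_N(1)=L_N(0)\le c^\varphi(N)$. If $S\ge1$, then $H(S)>0$, since otherwise $H$ would vanish from $S$ on. As $\sum_t\gamma_t\le L_N(0)<\infty$, some $t\ge S$ has $t\gamma_t\le H(S)$. For this $t$, (P1) gives $P_N(t)\le L_N(S)+H(S)=c^\varphi(N)$. So $t^*$ exists in both cases.

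Write $t=t^*$. We have $P_N(t)\ge c^\varphi(N)$, by minimality if $t\ge1$ and because $P_N(0)=K_N(0)$ if $t=0$. Hence $\theta$ exists. The inequality in (P3) also holds at $t=0$, so $\theta$ is unique unless $P(t)=P(t+1)$. Thus $x=\mathcal P(\varphi)$ is well defined.

It remains to show that $x_M\le K_M(s)$ for every nonempty $M$ and every $s$. We distinguish three cases.

*Case 1: $s>t$.* Apply (P1) and (P2) with $s$ in place of $t$, and subtract. This gives

$$L_N(s)-L_M(s)\le P_{N\setminus M}(s)\le x_{N\setminus M},$$

where the second inequality holds by (P3). Therefore

$$K_M(s)\ge K_N(s)-x_{N\setminus M}\ge c^\varphi(N)-x_{N\setminus M}=x_M.$$

*Case 2: $s\le t$ and $t\ge1$.* Put $\eta=\theta\gamma_t+(1-\theta)\gamma_{t+1}$. By (P1), $P_N(t)=L_N(t)+t\gamma_t$ and $P_N(t+1)=L_N(t)+t\gamma_{t+1}$. So

$$L_N(t)+t\eta=c^\varphi(N)\le L_N(t)+H(t),$$

that is, $\eta\le H(t)/t$. Then

$$x_M\le L_M(s)+s\eta\le L_M(s)+sH(t)/t\le K_M(s).$$

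The first inequality is (P2) at $t$ and $t+1$. The last holds because average resource costs are non-increasing and $H(0)\ge0$.

*Case 3: $s=t=0$.* Here $x_M\le P_M(0)\le L_M(0)+H(0)$. ∎

### 4.2 The coupling and the properties of the charges

We first prove the three properties for plain systems with fixed arrival times. Part (iv) below is needed only for the long-run criterion.

**Lemma 4.2.** *Let $A\subseteq C$ be finite sets of customers with fixed arrival times. Let $t\ge1$ and $g=\ell(t-1,C)-\ell(t,C)$. Then:*

- (i) *$g\ge0$ and $\sum_{j\in C}e_j(t,C)=\ell(t,C)+tg$.*
- (ii) *$\sum_{j\in A}e_j(t,C)\le\ell(s,A)+sg$ for all $s\in\{0,\dots,t\}$.*
- (iii) *If $t\ge2$, then $e_j(t,C)\le e_j(t-1,C)$ for all $j\in C$.*
- (iv) *Each $j\in A$ is at least as likely to be lost in $(t,C)$ as in $(t,A)$, and $e_j(t,C)\ge e_j(t,A)$.*

*Proof.* Fix $s\le t$. We call $(t,C)$ the *large* system and $(s,A)$ the *small* system. Peaks and exposure refer to the large system unless stated otherwise.

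*Step 1: the coupling.* Run the large system. Each customer $k$ that the small system admits is given a *host*, which is a customer in service in the large system. Customer $k$ leaves the small system when its host leaves the large one. Hosts are chosen as follows.

- If the large system also admits $k$, then $k$ is its own host.
- Otherwise, the large system holds $t$ customers, of whom fewer than $s\le t$ are hosts. The earliest of them that is not yet a host becomes the host of $k$.

The customers in the small system have distinct hosts, chosen using only the past. They therefore survive each gap between epochs independently, with the correct probability. So the small system has the law of the plain system $(s,A)$.

Let $W$ be the set of customers that ever become hosts. Nobody is a host twice, so

$$\mathbb E|W|=|A|-\ell(s,A). \tag{4}$$

*Step 2: counting hosts at their last peak.* Let $X_k$ be the set of customers in service in the large system just after epoch $k$, and let $Y_k\subseteq X_k$ be the hosts at that moment. Then $|Y_k|\le s$. Let $U$ be the set of unexposed customers. If $k$ is a peak, let $D_k$ consist of those $j\in X_k$ that belong to $X_m$ for no later peak $m$. Otherwise let $D_k=\emptyset$. The sets $D_k$ partition the exposed customers that the large system admits.

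A customer becomes a host either on its own arrival, in which case it belongs to $A$, or at a peak at which it is in service. It follows that $W\cap U\subseteq A\cap U$. It also follows that an exposed host has become a host by its last peak, so $W\cap D_k=Y_k\cap D_k$. Hence

$$|W|=|W\cap U|+\sum_k|Y_k\cap D_k|\le|A\cap U|+\sum_k|Y_k\cap D_k|. \tag{5}$$

*Step 3: symmetry.* Condition on the history of both systems through epoch $k$, and suppose that $k$ is a peak. The $t$ members of $X_k$ have independent exponential remaining service times. Permuting these times among them changes neither the later admissions to the large system nor its later peaks. So all members of $X_k$ have the same conditional probability $\rho_k$ of belonging to $D_k$. This probability does not depend on the history, on $A$, or on $s$. Since $Y_k$ is determined by the history,

$$\mathbb E|Y_k\cap D_k|=\rho_k\,\mathbb E\bigl[|Y_k|\,\mathbf 1\{k\text{ is a peak}\}\bigr]\le s\rho_k\Pr(k\text{ is a peak}).$$

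Put $\hat g=\sum_k\rho_k\Pr(k\text{ is a peak})\ge0$. Since $\mathbb E|A\cap U|=|A|-\sum_{j\in A}e_j(t,C)$, equations (4) and (5) give

$$\sum_{j\in A}e_j(t,C)\le\ell(s,A)+s\hat g. \tag{6}$$

Equality holds in (6) if, on every sample path, (a) every unexposed customer in $A$ is a host, and (b) the small system is full just after every peak.

*Step 4: two cases of equality.* For $A=C$ and $s=t$ the two systems coincide, so (a) and (b) hold.

Now let $A=C$ and $s=t-1$. We claim that the large system never holds more than one customer that is not a host. Departures preserve this property. At the arrival of customer $k$ there are two possibilities.

- The small system has an idle server. Then the large system holds at most $t-1$ customers. Both admit $k$, which is its own host.
- The small system is full. Then the large system holds $t-1$ or $t$ customers before the arrival and $t$ after it, of whom $t-1$ are hosts. So $k$ is a peak and customer $k$ is exposed.

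This proves the claim and (a). The claim implies (b).

We now have

$$\ell(t,C)+t\hat g=\sum_{j\in C}e_j(t,C)=\ell(t-1,C)+(t-1)\hat g.$$

So $\hat g=g$, which proves (i) and, by (6), also (ii).

*Step 5: monotonicity.* For $A=C$ and $s=t-1\ge1$, every customer admitted by the small system is its own host, and every peak of the large system is a peak of the small one. A customer exposed in the large system is therefore exposed in the small one. This proves (iii).

For (iv), take $s=t$. Whenever the small system is full, so is the large one. A customer lost in the small system is thus lost in the large one. A customer admitted and exposed in the small system is either lost in the large one or is its own host. In both cases it is exposed there too. ∎

Next we pass to unequal penalties. We use the familiar observation that, under preemption and exponential service, the top priority classes form a loss system of their own (cf. Burke, 1962). Let $C_M(z)$ be the set of customers of coalition $M$ whose penalty exceeds $z$.

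**Lemma 4.3.** *Under the finite-horizon criterion, for all $M\subseteq N$, $s\ge0$ and $t\ge1$,*

$$L_M(s)=\mathbb E\int_0^\infty\ell(s,C_M(z))\,dz,\qquad P_M(t)=\mathbb E\int_0^\infty\sum_{j\in C_M(z)}e_j(t,C_N(z))\,dz, \tag{7}$$

*where the expectations are over the stream. Moreover, no policy that admits, refuses or displaces customers at arrival epochs, without knowing their remaining service times, has expected penalty cost below $L_M(s)$.*

*Proof.* Condition on the stream and fix $z\ge0$. Call a customer *high* if its penalty exceeds $z$, and *low* otherwise. In the priority system with $s$ servers:

- a low arrival never displaces a high customer;
- a high arrival that finds fewer than $s$ high customers is admitted, and no high customer is lost;
- a high arrival that finds $s$ high customers causes exactly one high loss and leaves their number at $s$.

By memorylessness, the number of high customers in service evolves as in the plain system $(s,C_M(z))$. The expected number of high losses is thus $\ell(s,C_M(z))$. Writing $p_j=\int_0^\infty\mathbf 1\{p_j>z\}\,dz$ gives the first formula.

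For the second, consider the grand coalition with $t$ servers. The charge of a low customer is at most $z$. The charge of a high customer $j$ exceeds $z$ exactly when high customers hold all $t$ servers just after some epoch in its stay. The first such epoch is necessarily the arrival of a high customer.

We compare this event with the exposure of $j$ in the plain system $(t,C_N(z))$. The number of high customers that $j$ finds has the same law in both systems. If it is at least $t-1$, both events occur. Otherwise $j$ is admitted, and the high customers evolve in the same way in both systems until their number reaches $t$. The charge therefore exceeds $z$ with probability $e_j(t,C_N(z))$. Integrating over $z$ gives the second formula.

Finally, consider any policy for coalition $M$, and let $Z_k$ be the number of high customers in service just after its $k$-th epoch. Then

$$Z_k\le\min\{s,\ Z_k^-+\mathbf 1\{k\text{ is high}\}\},$$

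where $Z_1^-=0$ and, for $k\ge 2$, $Z_k^-$ is binomial with parameters $Z_{k-1}$ and $q_{k-1}$ given the past. The priority system attains equality. By induction, it makes every $Z_k$ stochastically largest. It therefore maximizes the expected number $\sum_k(1-q_k)\mathbb EZ_k$ of high customers who complete service. This holds for every $z$, which proves the last claim. ∎

**Lemma 4.4.** *The limits in the long-run criterion exist, and* (P1)–(P3) *hold under both criteria.*

*Proof.* For a finite horizon, apply Lemma 4.2(i)–(iii) with $C=C_N(z)$ and $A=C_M(z)$. Integrate over $z$ and take expectations. By (7), the term $g$ becomes $\gamma_t$, and we obtain (P1)–(P3). All integrals are finite because the total penalty has finite mean.

For a stationary stream, let $f(T)$ be one of the totals $L_M(s)$ or $P_i(t)$, $t\geq 1$, for the customers arriving in $[0,T)$. By Lemma 4.2(iv), deleting customers does not raise the probability that a remaining customer is lost or exposed. (For $s=0$ this is trivial.) Apply this to the two parts $[0,T)$ and $[T,T+T')$ of $[0,T+T')$. By (7) and stationarity,

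$$f(T+T')\ge f(T)+f(T').$$

Also, $f$ is nonnegative and at most linear in $T$. By Fekete's lemma, $f(T)/T$ has a finite limit. Properties (P1)–(P3) are linear relations, so they pass to the limit. ∎

Lemmas 4.1 and 4.4 give our main result. Total balancedness follows because restricting a general pooling situation to a coalition gives another such situation.

**Theorem 4.5.** *Let $\varphi$ be a general pooling situation as in Section 3.1, under either cost criterion. Then $\mathcal P(\varphi)$ is in the core of $(N,c^\varphi)$, and this game is totally balanced.*

The same charges also work when the numbers of servers are fixed.

**Corollary 4.6.** *In a general pooling situation, suppose that player $i$ owns $s_i\in\mathbb N_0$ servers, with $t=s_N\ge1$, and that coalition $M$ has cost $L_M(s_M)$. Then $x_i=P_i(t)-s_i\gamma_t$ defines a core allocation.*

*Proof.* By (P1), $x_N=L_N(t)$. By (P2), $x_M\le L_M(s_M)$. ∎

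**Example 4.1.** Consider independent Poisson streams with rates $\lambda_i$ and player-specific penalties $p_i$, under the long-run criterion. Put $a(z)=\tau\sum_{i:\,p_i>z}\lambda_i$. By Lemma 4.2(i), the long-run fraction of exposed customers at offered load $a$ is $tB(t-1,a)-(t-1)B(t,a)$. The owners of the customers in $C_N(z)$ are independent draws, with probabilities proportional to the rates. So (7) and bounded convergence give

$$P_i(t)=\lambda_i\int_0^{p_i}\bigl[tB(t-1,a(z))-(t-1)B(t,a(z))\bigr]\,dz.$$

Since $a(z)$ is a step function, this is a finite sum of Erlang loss probabilities. ♦

## 5 Population monotonicity

Call a stream *randomly split* with weights $\alpha_i>0$, $\alpha_N=1$, if, given all arrival times and penalties, the owners are independent and equal to $i$ with probability $\alpha_i$. The underlying stream of times and penalties is unrestricted. One example is a family of conditionally independent Poisson streams with a common penalty and intensities $\alpha_i\Lambda(u)$, where $\Lambda$ is a common random function of time.

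**Theorem 5.1.** *Let $\varphi$ be a general pooling situation with a randomly split stream, under either cost criterion. Then $y_{i,M}=c^\varphi(M)\,\alpha_i/\alpha_M$ defines a PMAS, and $\mathcal P_i(\varphi)=y_{i,N}$.*

*Proof.* Fix a nonempty coalition $R$ and consider the situation restricted to $R$. Condition on the arrival times, the penalties, and the set of customers that belong to $R$. The charges (2) do not depend on which member of $R$ owns which customer, and each customer belongs to $i\in R$ with probability $\alpha_i/\alpha_R$. So every vector $P(t)$ of the restricted situation is proportional to $(\alpha_i)_{i\in R}$, and its peak allocation is $(y_{i,R})_{i\in R}$.

By Theorem 4.5, $c^\varphi(R)\,\alpha_M/\alpha_R\le c^\varphi(M)$ for every nonempty $M\subseteq R$. Multiplying by $\alpha_i/\alpha_M$ gives $y_{i,R}\le y_{i,M}$. ∎

Independent Poisson streams with a common penalty $p$ are randomly split, with $\alpha_i=\lambda_i/\lambda_N$. Their long-run costs are $K_M(s)=H(s)+B(s,\lambda_M\tau)\lambda_Mp$. This is the cost function of Karsten et al. (2011), which depends on the service time distribution only through its mean. Our two theorems therefore contain their Theorems 4.8 and 5.1 and Corollary 5.2, for all the service time distributions they allow.

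For general streams, a PMAS need not exist. The next example is a perturbed glove game, a standard obstruction (see Sprumont, 1990).

**Example 5.1.** Add to Example 3.1 a player 4 identical to player 3. Every three-player coalition has two simultaneous customers and so costs at least 2. A PMAS would satisfy

$$y_{3,\{1,3\}}\ge y_{3,\{1,3,4\}}\ge c^\varphi(\{1,3,4\})-c^\varphi(\{1,4\})\ge0.8.$$

Using coalition $\{1,2,3\}$ in the same way gives $y_{1,\{1,3\}}\ge0.8$. This contradicts $c^\varphi(\{1,3\})=1.2$. ♦

## 6 The role of the assumptions

We now remove three assumptions of Theorem 4.5, one at a time. All examples use the finite-horizon criterion. The condition on average resource costs turns out to be exactly what is needed.

**Proposition 6.1.** *Let $H:\mathbb N_0\to\mathbb R_+$ be non-decreasing and unbounded. The game* (1) *has a nonempty core for every player set and every finite-horizon stream if and only if $H(s)/s$ is non-increasing for $s\ge1$.*

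*Proof.* Sufficiency is Theorem 4.5. Conversely, suppose that $H(n)/n>H(m)/m$ with $1\le m<n$. Let $n$ players own one customer each, all arriving together with a common penalty above $H(n)$. Then coalition $M$ has cost $H(|M|)$. In any allocation, the $m$ players who pay most pay at least $mH(n)/n>H(m)$. ∎

For the other two assumptions, we use that a three-player game with a nonempty core satisfies

$$c(\{1,2\})+c(\{1,3\})+c(\{2,3\})\ge2c(N). \tag{8}$$

The first example shows that Theorem 4.5 fails for general service time distributions, even with a common penalty.

**Example 6.1.** Let service times be independent and equal to 2 or 4 with equal probability. All penalties are 1, and $H(s)=1.2s$. Player 1 has one customer at time 0. Players 2 and 3 each have two customers at time 1 and one at time 4.5.

For the grand coalition, $L_N(0)=7$ and $L_N(s)=5-s+2^{1-s}$ for $1\le s\le5$. Six or more servers cost at least $7.2$. So three servers are optimal and $c(N)=5.85$.

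With one server, each of $\{1,2\}$ and $\{1,3\}$ loses two customers and pays $3.2$. With four servers, $\{2,3\}$ loses $3/8$ of a customer on average and pays $5.175$. These amounts add up to $11.575<11.7$, so (8) fails. ♦

The second example shows that, with unequal penalties, optimal admission control is no substitute for displacement.

**Example 6.2.** Let service times be exponential with mean 1, and let $H(s)=2s$. Coalitions may refuse customers, and do so optimally, but may not displace them. Players 2 and 3 each have two customers with penalty 10 at time $-D$ and two with penalty $1/3$ at time 0. Each of the three players has one customer with penalty 1 at time $\ln2$. We compute costs in the limit $D\to\infty$, in which all servers are idle just before time 0.

The grand coalition pays at least 10 with any number of servers other than four. With four servers, if it admits $m$ customers at time 0, its expected penalty cost is

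$$\frac{4-m}{3}+\mathbb E\bigl(\mathrm{Bin}(m,\tfrac12)-1\bigr)^+=\frac{4-m}{3}+\frac m2-1+2^{-m}.$$

The minimum is $11/12$, at $m=2$. So $c(N)=8+11/12$.

Each of $\{1,2\}$ and $\{1,3\}$ can take two servers and refuse the customers at time 0, paying $4+2/3$. Coalition $\{2,3\}$ can take four servers and admit whenever possible, paying $8+3/8$. These amounts add up to $2c(N)-1/8$. For finite $D$, all costs differ from their limits by $O(e^{-D})$, so (8) fails for large $D$. ♦

## 7 Conclusion

With a common exponential service time distribution and non-increasing average server costs, the costs of a pooled loss system can be divided in a stable way for any exogenous arrival pattern, over a finite horizon or in a stationary long run. The same holds for unequal penalties when customers can be displaced. The allocation is explicit, and for randomly split streams it is the proportional rule and is population monotonic.

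Two questions remain open. The first is which other service time distributions guarantee a nonempty core for all streams. The second is whether the core is nonempty for independent stationary Poisson streams with unequal penalties when coalitions control admission optimally but cannot displace. Example 6.2 does not settle this, because it uses scheduled arrivals.
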